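\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H_N}
\newcommand{\cB}{\mathcal B_N}
\newcommand{\Hel}{{\rm Hel}}

\begin{document}
\title{Consistent Estimation from Sign Measurements with a Perturbed and Imprecisely Known Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
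\maketitle

\begin{abstract}
Zhu, Wang and Gu proved that a vector can be estimated consistently from sign measurements taken through a perturbed sensing matrix, provided that the nominal matrix is known exactly and has i.i.d.\ columns. We remove both hypotheses. The nominal matrix may be deterministic, unbounded, and observed only in Gaussian noise, a setting in which joint maximum likelihood (ML) estimation fails. We give an explicit estimator that is consistent at a polynomial rate for every noise level. We then determine exactly when $N$ measurements give accuracy $N^{-1/2}$. In terms of a noise ratio $\rho$, this is possible if and only if $\rho<\sqrt2$ when the columns may be unbounded, and if and only if $\rho<2$ when they are bounded. For bounded columns and $\rho>2$, the best achievable error is $N^{-1/2}\exp(\Theta(\log N/\log\log N))$. We also find the threshold at which the Cram\'er-Rao lower bound (CRLB) becomes infinite, for bounded and for Gaussian columns.
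\end{abstract}

\section{Introduction}

Zhu, Wang and Gu \cite{ZWG} considered the recovery of $\bw\in\mathbb R^p$ from
\begin{align}\label{model}
\mathbf y={\rm sign}\left((\bH+\mathbf E)\T\bw+\mathbf n\right).
\end{align}
Here $\bH=[\bh_1,\dots,\bh_N]\in\mathbb R^{p\times N}$ is the nominal sensing matrix. The perturbation $\mathbf E$ and the additive noise $\mathbf n$ are independent, with i.i.d.\ $\mathcal N(0,\sigma_e^2)$ and $\mathcal N(0,\sigma_n^2)$ entries. Their Theorem 1 states that the ML estimator is consistent when $\|\bw\|\le R_w$ and the columns $\bh_i$ are drawn from a continuous distribution. Their Theorem 2 gives the CRLB. Both results need the exact value of $\bH$.

In this paper $\bH$ is unknown. Besides $\mathbf y$, the estimator receives only
\begin{align}\label{calib}
\mathbf G=[\bg_1,\dots,\bg_N]=\bH+\mathbf D,
\end{align}
where the calibration error $\mathbf D$ has i.i.d.\ $\mathcal N(0,\sigma_d^2)$ entries and is independent of everything else. The numbers $\sigma_n>0$, $\sigma_e\ge0$, $\sigma_d\ge0$ and $R_w>0$ are known. The problem of \cite{ZWG} is the case $\sigma_d=0$.

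\subsection{Problem Background}

The matrices $\mathbf E$ and $\mathbf D$ represent the two standard kinds of uncertainty in a regressor, called Berkson error and classical error. They behave very differently. The perturbation $\mathbf E$ merges with the additive noise and only rescales the parameter. The calibration error $\mathbf D$ turns all $pN$ entries of $\bH$ into nuisance parameters.

For $\sigma_e=0$, (\ref{model})--(\ref{calib}) is the errors in variables (EIV) probit model. Maximizing its likelihood jointly over $\bw$ and $\bH$ is in general inconsistent \cite{Carroll}, and the consistency theorem of \cite{ZWG} is presented in contrast to this fact. We ask how much of the consistency and CRLB theory survives when both kinds of uncertainty are present and any estimator may be used.

\subsection{Main Contribution}

The answers depend on the noise levels through the ratio
\begin{align}\label{rho}
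\rho=\frac{\sigma_d^2R_w^2}{\sigma_e^2R_w^2+\sigma_n^2}.
\end{align}
First, we construct an estimator that is consistent for every $\rho$, uniformly over all deterministic matrices whose columns of moderate size excite every direction (Theorem \ref{thm:con}). No moment condition is imposed. Second, for random columns of unknown distribution, we locate the noise level at which the Fisher information changes from positive definite to zero (Theorem \ref{thm:crlb}). Third, we prove that the rate $N^{-1/2}$ is achievable exactly when $\rho<\sqrt2$, or exactly when $\rho<2$ if all columns are bounded (Theorem \ref{thm:rate}). Our estimator has this rate throughout both ranges. Above the threshold, the loss is a power of $N$ in the first case and a factor $\exp(\Theta(\log N/\log\log N))$ in the second.

\subsection{Related Work}

For a known matrix, the classical theory of binary regression \cite{FK} has been refined to finite-sample bounds \cite{KvdG,CLM} and, for the logistic link with Gaussian columns, to minimax rates \cite{CM}. These results do not allow calibration error.

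With Gaussian calibration error, conditional scores give the rate $N^{-1/2}$ for canonical links such as the logistic one \cite{SC}, but the probit link is not canonical. Corrected scores \cite{Stefanski,Nakamura,BS} replace a function of $\bh_i$ by an unbiased estimate computed from $\bg_i$. The function must be entire, which excludes $\log\Phi$. For $\Phi$ itself there is the standard identity $\E\,\Phi(X/\sqrt{1-\tau})=\Phi(t)$, $X\sim\mathcal N(t,\tau)$, whose range $\tau<1$ corresponds to $\rho<1$. Our estimator belongs to this family. The idea of reweighting a criterion so that it can be corrected is due to earlier work, in particular \cite{HW,BT}. We use a weight that \emph{grows} like the exponential of a square, which passes the limit $\rho=1$ and keeps the corrected loss nonnegative.

For i.i.d.\ columns of unknown law, consistency can be obtained from a mixture likelihood under integrability conditions \cite{KW}. The closest results on rates are those of Taupin \cite{Taupin} and Butucea and Taupin \cite{BT}. They give upper bounds for deconvolution estimators in terms of the Fourier tails of a weighted regression function and of the noise. Tsiatis and Ma \cite{TM} construct locally efficient estimators, which require a nondegenerate efficient score. Theorem \ref{thm:crlb} shows when that requirement holds for sign measurements. We know of no earlier sharp threshold for this model.

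Vanishing information was found in a different binary model, with panel data, by Chamberlain \cite{Chamberlain}. Our lower bounds combine the duality between two-point bounds and nearly unbiased statistics (see \cite{PW}) with a Phragm\'en--Lindel\"of argument. Related uniqueness questions for entire functions of order two are studied in \cite{ALS}.

\vspace{1em}
\leftline{\textbf{Notation}}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_p$ for the density of $\mathcal N(\mathbf 0,\bI_p)$, $\|\cdot\|$ for the Euclidean norm, and $s_-=\max(-s,0)$. True values carry the subscript $0$. The dimension $p$ is fixed. Positive constants $c,C$ may depend on all fixed quantities, but not on $N$, and in Theorems \ref{thm:con} and \ref{thm:rate} not on $\bH$ or $\bw_0$.

Section 2 defines the estimator and states its consistency. Section 3 treats the CRLB, and Section 4 gives the best achievable rates. Section 5 returns to the ML estimator and to the role of the perturbation. Section 6 concludes, and the longer proofs are in the appendices.

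\section{Corrected-Loss Estimator}

As in \cite{ZWG}, put
\[
\bv=\frac{\bw}{\sqrt{\sigma_e^2\|\bw\|^2+\sigma_n^2}},\qquad R=\frac{R_w}{\sqrt{\sigma_e^2R_w^2+\sigma_n^2}}.
\]
The map $\bw\mapsto\bv$ is a bi-Lipschitz bijection from $\cW=\{\|\bw\|\le R_w\}$ to $\cV=\{\|\bv\|\le R\}$, and $\rho=\sigma_d^2R^2$. Given $\bH$, all the $y_i$ and $\bg_i$ are independent, with
\[
\Pr(y_i=\pm1)=\Phi(\pm\bh_i\T\bv_0),\qquad \bg_i\sim\mathcal N(\bh_i,\sigma_d^2\bI).
\]
Fix $A>0$ and $0<\lambda<A^2/p$, and define
\[
\cH=\Big\{\bH:\ \frac1N\sum_{i:\|\bh_i\|\le A}\bh_i\bh_i\T\succeq\lambda\bI\Big\},\qquad
\cB=\Big\{\bH\in\cH:\ \max_i\|\bh_i\|\le A\Big\}.
\]
In $\cH$, the columns of norm above $A$ are arbitrary. If the columns are i.i.d.\ with any density, then for some $A$ and $\lambda$, almost surely $\bH\in\cH$ for all large $N$. The estimator will not use $A$ or $\lambda$.

For $0\le a<1$, we replace the loss $-\log\Phi(t)$ by
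\[
L(t)=\int_t^\infty \e^{ax^2/2}\Phi(-x)\dd x.
\]
If $\Pr(y=1)=\Phi(t_0)$, then
\begin{align}\label{proper}
\frac{\partial}{\partial t}\E\, L(yt)=\e^{at^2/2}\big(\Phi(t)-\Phi(t_0)\big),
\end{align}
so the expected loss is still smallest at $t=t_0$. For $\tau\ge0$ with $(1-a)\tau<1$, let $m=1+a\tau$ and
\begin{align}\label{Ltau}
L_\tau(s)=\frac1{\sqrt m}\int_s^\infty \e^{ax^2/(2m)}\,\Phi\Big(-\frac{x}{\sqrt{m(m-\tau)}}\Big)\dd x.
\end{align}
The integral converges because $0<m-\tau\le1$ and $a<1$.

\begin{proposition}\label{prop:id}
If $X\sim\mathcal N(t,\tau)$, then $\E\, L_\tau(X)=L(t)$.
\end{proposition}
\begin{proof}
Completing the square gives $\E[\e^{aX^2/(2m)}f(X)]=\sqrt m\,\e^{at^2/2}\,\E f(X')$ with $X'\sim\mathcal N(mt,m\tau)$. Since $m(m-\tau)+m\tau=m^2$, we have $\E\,\Phi(-X'/\sqrt{m(m-\tau)})=\Phi(-t)$. Hence $\E[-L_\tau'(X)]=-L'(t)$. Apply this to $X+x$ and integrate over $x>0$, using Tonelli's theorem.
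\end{proof}

A small Gaussian weight limits the influence of very large columns. For $\varepsilon>0$, set $\kappa=1+\varepsilon\sigma_d^2$, $\tau(\bv)=\kappa\sigma_d^2\|\bv\|^2$ and
\begin{align}\label{loss}
\ell_i(\bv)=\e^{-\varepsilon\|\bg_i\|^2/2}\,L_{\tau(\bv)}\big(\kappa y_i\bg_i\T\bv\big).
\end{align}
The weight turns the law of $\bg_i$ into $\omega(\bh_i)$ times $\mathcal N(\bh_i/\kappa,\sigma_d^2\bI/\kappa)$, where $\omega(\bh)=\kappa^{-p/2}\e^{-\varepsilon\|\bh\|^2/(2\kappa)}$. Proposition \ref{prop:id} therefore gives
\begin{align}\label{unb}
\E[\ell_i(\bv)\mid y_i]=\omega(\bh_i)\,L(y_i\bh_i\T\bv).
\end{align}
The estimator is
\begin{align}\label{est}
\hat\bv\in\underset{\bv\in\cV}{\operatorname{argmin}}\sum_{i=1}^N\ell_i(\bv),\qquad
\hat\bw=\frac{\sigma_n\hat\bv}{\sqrt{1-\sigma_e^2\|\hat\bv\|^2}}.
\end{align}

\begin{theorem}\label{thm:con}
Let $0<r\le1/2$.

(a) If $r\rho^2<1$, there are $a\in[0,1)$ and $\varepsilon>0$ with
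\begin{align}\label{tune}
(1-a)\kappa\rho<1,\qquad \frac{\kappa^2a(1+\rho)}{1+a\rho}<1-r.
\end{align}
For any such choice, $\|\hat\bw-\bw_0\|=O_{\rm p}(N^{-r})$ uniformly over $\bw_0\in\cW$ and $\bH\in\cH$. In particular, consistent estimation is possible for every $\sigma_d$.

(b) If $r\rho<1$, the same holds over $\cB$, with the factor $1+\rho$ in (\ref{tune}) replaced by $\rho$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:con}.
\end{proof}

With $\varepsilon$ small enough, $a=1-1/\sqrt2$ gives the rate $N^{-1/2}$ on $\cH$ for any $\rho<\sqrt2$, and $a=1/2$ gives it on $\cB$ for any $\rho<2$. The first inequality in (\ref{tune}) makes the correction exist and bounds $a$ from below. The second controls its moments and bounds $a$ from above. The next two sections show that no estimator escapes this conflict.

\section{Cram\'er-Rao Lower Bound}

In this section the columns are i.i.d.\ with a law $\mu$ that the estimator does not know. Consider one observation $(\bg,y)$. Changing $\mu$ to $(1+tb)\mu$, with $b$ bounded and centered, produces the nuisance score $\E[b(\bh)\mid\bg,y]$. The centered, square integrable functions orthogonal to all these scores form the space
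\[
\mathcal F=\big\{f(\bg,y):\ \E f^2<\infty,\ \ \E[f\mid\bh]=0\ \ \mu\text{-a.e.}\big\}.
\]
The efficient Fisher information matrix $\mathbf J(\bw_0)$ is the covariance of the projection of the score for $\bw$ onto $\mathcal F$ \cite[Ch.~25]{vdV}. The CRLB matrix is $(N\mathbf J)^{-1}$. For $\sigma_d=0$, $N\mathbf J$ is the information matrix of \cite[Theorem 2]{ZWG} averaged over the columns.

\begin{theorem}\label{thm:crlb}
Let $\sigma_d>0$ and $\rho_0=\sigma_d^2\|\bw_0\|^2/(\sigma_e^2\|\bw_0\|^2+\sigma_n^2)$.

(a) Suppose that the support of $\mu$ is bounded and has nonempty interior. Then $\mathbf J\succ\mathbf 0$ if $\rho_0<2$, and $\mathbf J=\mathbf 0$ if $\rho_0\ge2$.

(b) Suppose that $\mu=\mathcal N(\mathbf 0,\sigma_h^2\bI)$, and let $\theta=\sigma_d^2/\sigma_h^2$. Then $\mathbf J\succ\mathbf 0$ if $\rho_0^2-2<\theta(2-\rho_0)$, and $\mathbf J=\mathbf 0$ if $\rho_0^2-2>\theta(2-\rho_0)$.
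\end{theorem}
\begin{proof}
See Appendix \ref{app:crlb}.
\end{proof}

Beyond the threshold the whole matrix vanishes, so the direction of $\bw_0$ is affected as well as its length. The threshold in (b) decreases from $2$ to $\sqrt2$ as $\sigma_h$ increases from $0$ to $\infty$.

\section{Best Achievable Accuracy}

An infinite CRLB does not say how much accuracy is lost. For a class $\mathcal C$ of deterministic matrices, let $\Delta(\mathcal C)$ be the infimum of all $\Delta$ for which some estimator $\tilde\bw(\mathbf y,\mathbf G)$ satisfies
\[
\Pr(\|\tilde\bw-\bw_0\|>\Delta)\le1/4\qquad\text{for all }\bw_0\in\cW,\ \bH\in\mathcal C.
\]

\begin{theorem}\label{thm:rate}
The following statements hold as $N\to\infty$.

(a) If $\rho<2$, then $\Delta(\cB)=\Theta(N^{-1/2})$. If $\rho=2$, then $\sqrt N\Delta(\cB)\to\infty$. If $\rho>2$, then
\[
\frac1{\sqrt N}\exp\Big(\frac{c\log N}{\log\log N}\Big)\le\Delta(\cB)\le\frac1{\sqrt N}\exp\Big(\frac{C\log N}{\log\log N}\Big).
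\]

(b) If $\rho<\sqrt2$, then $\Delta(\cH)=\Theta(N^{-1/2})$. If $\rho=\sqrt2$, then $\sqrt N\Delta(\cH)\to\infty$. If $\rho>\sqrt2$, then
\[
N^{-1/2+c}\le\Delta(\cH)\le N^{-1/\min(\rho^2,\,2\rho)+o(1)}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

Thus (\ref{est}) has the rate $N^{-1/2}$ on either class whenever any estimator does. The exponent $1/(2\rho)$ in (b), which is the better one for $\rho>2$, comes from adapting the Fourier truncation of \cite{Taupin,BT} to deterministic matrices.

\section{Further Discussion}

\subsection{The Case of a Known Matrix}

For $\sigma_d=0$, the ML estimator of \cite{ZWG} is itself consistent on the whole class $\cH$. This needs only standard tools, and we record it for comparison.

\begin{proposition}\label{prop:ml}
If $\sigma_d=0$, the ML estimator over $\cW$ is consistent, uniformly over $\bw_0\in\cW$ and $\bH\in\cH$.
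\end{proposition}
\begin{proof}
See Appendix \ref{app:ml}.
\end{proof}

\subsection{Effects of Ignoring the Calibration Error}

Ignoring $\mathbf E$ only changes the length of the ML estimate \cite{ZWG}. Ignoring $\mathbf D$ is more harmful. Let $\bh_i\sim\mathcal N(\mathbf 0,\mathbf S)$ with $\mathbf S\succ\mathbf 0$, and put $\mathbf B=\mathbf S(\mathbf S+\sigma_d^2\bI)^{-1}$. The usual Gaussian conditioning gives
\[
\Pr(y_i=1\mid\bg_i)=\Phi(\bg_i\T\bv_*),\qquad \bv_*=\frac{\mathbf B\bv_0}{\sqrt{1+\sigma_d^2\bv_0\T\mathbf B\bv_0}}.
\]
By Proposition \ref{prop:ml}, the ML estimate of $\bv$ computed with $\mathbf G$ in place of $\bH$ converges to $\bv_*$. For $\sigma_d>0$ and $\bv_0\ne\mathbf 0$ its length is wrong, and so is its direction unless $\bv_0$ is an eigenvector of $\mathbf S$.

\subsection{Benefit of the Perturbation}

It was observed in \cite{ZWG} that a suitable perturbation can lower the CRLB by a constant factor. With calibration error it can improve the rate of convergence. By (\ref{rho}), if $\sigma_e^2\ge\sigma_d^2/\sqrt2$, then the rate $N^{-1/2}$ is achievable on $\cH$ for every $R_w$. On $\cB$ it suffices that $\sigma_e^2\ge\sigma_d^2/2$. With no perturbation and $\sigma_d^2R_w^2>\sqrt2\,\sigma_n^2$, every estimator is slower on $\cH$ by a power of $N$.

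\section{Conclusion}

Consistent estimation from perturbed sign measurements needs neither exact knowledge of the nominal matrix nor a probabilistic model for it. The rate $N^{-1/2}$ persists up to the sharp thresholds $\rho=\sqrt2$ for unrestricted columns and $\rho=2$ for bounded columns, and it fails at the thresholds themselves. We have not determined the exact rates at the thresholds, the constant in the exponent of Theorem \ref{thm:rate}(a), or the exact power of $N$ in Theorem \ref{thm:rate}(b).

\appendix

\section{Proof of Theorem \ref{thm:con}}\label{app:con}

\emph{Choice of parameters.} If $\rho<1$, take $a=0$ and $\varepsilon$ small. If $\rho\ge1$, then at $a=1-1/\rho$,
\[
\frac{a(1+\rho)}{1+a\rho}=1-\frac1{\rho^2},\qquad \frac{a\rho}{1+a\rho}=1-\frac1\rho.
\]
So a slightly larger $a$ and a small $\varepsilon$ meet the conditions in either part. Put $q=1/(1-r)\in(1,2]$.

\emph{Moment bounds.} For $x\ge0$, the integrand of (\ref{Ltau}) and its derivatives in $(x,\tau)$ are bounded by a polynomial times $\e^{-(1-a)x^2/(2m)}$. For $x<0$ they are bounded by a polynomial times $\e^{ax^2/(2m)}$. Hence $L_\tau(s)$ and its partial derivatives of order at most three are bounded by $C(1+|s|)^C\e^{as_-^2/(2m)}$, uniformly for $0\le\tau\le\kappa\rho$. Let $D_i(\bv)$ be the sum of the norms of the derivatives of $\ell_i$ of orders $0$ to $3$. Then
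\begin{align}\label{env}
D_i(\bv)\le C\exp\Big(-\frac\varepsilon4\|\bg_i\|^2+\frac{\beta(\bv)}2(y_i\bg_i\T\bv)_-^2\Big),\qquad
\beta(\bv)=\frac{\kappa^2a}{1+a\sigma_d^2\|\bv\|^2}.
\end{align}
In both parts, $q\sigma_d^2\beta(\bv)\|\bv\|^2\le q\kappa^2a\rho/(1+a\rho)<1$. Therefore, for every $B$,
\begin{align}\label{globalenv}
\E\sup_{\bv\in\cV}D_i(\bv)^q\le C_B\qquad\text{if }\|\bh_i\|\le B.
\end{align}

Write $\beta_0=\beta(\bv_0)$, $\rho_0=\sigma_d^2\|\bv_0\|^2$ and $t=\bh_i\T\bv_0$. The function $\beta(\bv)(y_i\bg_i\T\bv)_-^2$ is $C\|\bg_i\|^2$-Lipschitz on $\cV$. So for a small constant $\delta>0$, the right side of (\ref{env}) is at most $C\exp(\beta_0(y_i\bg_i\T\bv_0)_-^2/2)$ on $\cV_0=\{\bv\in\cV:\|\bv-\bv_0\|\le\delta\}$. Since $\bg_i\T\bv_0\sim\mathcal N(t,\rho_0)$, splitting according to the sign of $y_it$ gives
\begin{align}\label{localenv}
\E\sup_{\bv\in\cV_0}D_i(\bv)^q\le C+C\,\Phi(-|t|)\exp\Big(\frac{q\beta_0t^2}{2(1-q\beta_0\rho_0)}\Big).
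\end{align}
In part (a), $q\beta_0(1+\rho_0)<1$, because $(1+x)/(1+ax)$ is increasing. As $\Phi(-|t|)\le\e^{-t^2/2}$, the right side of (\ref{localenv}) is then bounded over all real $t$. In part (b) it is bounded because $|t|\le AR$.

The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$ for independent centered $X_i$ and $1\le q\le2$. Thus a centered average of $N$ independent terms with bounded $q$th moments has $L^q$ norm $O(N^{-r})$. Suppose that independent functions $f_i$ on a convex subset of $\cV$ satisfy $\E\sup(|f_i|+\|\nabla f_i\|)^q\le C$. A net of mesh $\zeta$ then gives
\begin{align}\label{ulln}
\E\sup\Big|\frac1N\sum_i(f_i-\E f_i)\Big|\le C\inf_{0<\zeta<1}\big(\zeta+\zeta^{-p}N^{-r}\big)\to0.
\end{align}

\emph{Consistency.} For $A\le B\le\infty$, let
\[
M_B(\bv)=\frac1N\sum_{\|\bh_i\|\le B}\E\,\ell_i(\bv),\qquad Z_B(\bv)=\frac1N\sum_{\|\bh_i\|\le B}\ell_i(\bv)-M_B(\bv).
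\]
By (\ref{proper}) and (\ref{unb}), every term of $M_B$ is minimized at $\bv_0$. If $\|\bh_i\|\le A$, then $\E\,\ell_i(\bv)-\E\,\ell_i(\bv_0)\ge c(\bh_i\T(\bv-\bv_0))^2$. Hence, with $c$ independent of $B$,
\begin{align}\label{curv}
M_B(\bv)-M_B(\bv_0)\ge c\|\bv-\bv_0\|^2.
\end{align}
The losses are nonnegative, so the minimality of $\hat\bv$ gives
\[
c\|\hat\bv-\bv_0\|^2\le2\sup_{\cV}|Z_B|+\frac1N\sum_{\|\bh_i\|>B}\ell_i(\bv_0).
\]
For fixed finite $B$, the mean of the first term tends to zero by (\ref{globalenv}) and (\ref{ulln}). Since $\E\,\ell_i(\bv_0)\le\E\,\ell_i(\mathbf 0)=\omega(\bh_i)L(0)$, the mean of the second is at most $L(0)\e^{-\varepsilon B^2/(2\kappa)}$. Letting $N\to\infty$ and then $B\to\infty$ shows that $\E\|\hat\bv-\bv_0\|^2\to0$ uniformly.

\emph{Rate.} On the event $\hat\bv\in\cV_0$, (\ref{curv}) and Taylor's formula give
\[
c\|\hat\bv-\bv_0\|^2\le\|\nabla Z_\infty(\bv_0)\|\,\|\hat\bv-\bv_0\|+\sup_{\cV_0}\|\nabla^2Z_\infty\|\,\|\hat\bv-\bv_0\|^2.
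\]
The bound (\ref{localenv}) justifies differentiation under the expectation and shows that the gradient is $O_{\rm p}(N^{-r})$. With (\ref{ulln}), it also shows that the supremum is $o_{\rm p}(1)$. All these bounds are uniform, and $\bv\mapsto\bw$ is Lipschitz. \qed

\section{Proof of Theorem \ref{thm:crlb}}\label{app:crlb}

The following lemma is the source of both thresholds. Its quantitative form will be used again in Appendix \ref{app:rate}.

\begin{lemma}\label{lem}
Let $0<\alpha\le1$ and $\rho\ge1+\alpha$. Let $F_+,F_-$ be entire functions with
\begin{align}\label{growth}
|F_\pm(z)|\le C_0(1+|z|)^2\e^{(\alpha x^2+t^2)/2},\qquad z=x+\ii t.
\end{align}
Put $k=F_+-F_-$ and $U(z)=\Phi(\sqrt\rho z)F_+(z)+\Phi(-\sqrt\rho z)F_-(z)$.

(a) If $\rho>1+\alpha$, $s\ge1$, and $|U(z)|\le C_0$ for $|z|\le s$, then
\[
\sup_{x\in\mathbb R}|x\,\phi(\sqrt\rho x)k(x)|\le C\e^{-cs^2},
\]
where $c$ and $C$ depend only on $\alpha,\rho,C_0$. In particular, $U\equiv0$ implies $k\equiv0$.

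(b) If $\rho=1+\alpha$, $U\equiv0$, and $F_-(\ii t)=o(\e^{t^2/2})$ as $t\to\infty$, then $k$ is a constant multiple of $\e^{\alpha z^2/2}$.
\end{lemma}

\begin{proof}
For real $t$,
\[
|\Phi(\ii\sqrt\rho t)|=\Big|\frac12+\frac{\ii}{\sqrt{2\pi}}\int_0^{\sqrt\rho t}\e^{x^2/2}\dd x\Big|\ge\frac{c\,\e^{\rho t^2/2}}{1+|t|}.
\]
Since $U=F_-+\Phi(\sqrt\rho z)k$, it follows that
\begin{align}\label{imag}
|k(\ii t)|\le C(1+|t|)\e^{-\rho t^2/2}\big(|U(\ii t)|+|F_-(\ii t)|\big).
\end{align}
Let $Q(z)=k(z)\e^{-\gamma z^2/2}$ with $\gamma=(\alpha+\rho-1)/2$. By (\ref{growth}) and (\ref{imag}), on both coordinate axes,
\begin{align}\label{axes}
|Q(z)|\le C(1+|z|)^3\e^{-(\rho-1-\alpha)|z|^2/4}\qquad(|z|\le s),
\end{align}
where $s=\infty$ in part (b).

(a) Put $\eta=(\rho-1-\alpha)/8$. After division by a constant, $|Q|\le\e^{K|z|^2}$ everywhere for some $K$, and $|Q|\le\e^{-\eta|z|^2}$ on the axes within $|z|\le s$. Map any quadrant of this disk onto the upper half of the unit disk by $\zeta=\pm z^2/s^2=\varrho\e^{\ii\vartheta}$. The function $\psi=s^{-2}\log|Q|$ is subharmonic in $\zeta$. It is at most $-\eta\varrho$ on the diameter and at most $K$ throughout. Consider the bounded harmonic functions
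\[
\psi_1={\rm Im}\Big(\zeta\log\frac\zeta\ii\Big)=\varrho\Big(\sin\vartheta\log\varrho+\big(\vartheta-\tfrac\pi2\big)\cos\vartheta\Big),\qquad
\psi_2=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}.
\]
On the diameter, $\psi_1=-\pi\varrho/2$ and $\psi_2=0$. On the arc, $\psi_1\ge-\pi/2$ and $\psi_2=1$. The maximum principle gives
\[
\psi\le(2\eta/\pi)\psi_1+(K+\eta)\psi_2.
\]
For $\varrho\le1/2$ we have $\psi_2\le2\varrho\sin\vartheta$. Fix $\varrho\le1/2$ so small that $(2\eta/\pi)\log\varrho+2(K+\eta)\le-2\eta/\pi$. At this radius,
\[
\psi\le-\frac{2\eta\varrho}\pi\Big(\sin\vartheta+\big|\vartheta-\tfrac\pi2\big|\,|\cos\vartheta|\Big)\le-\frac{2\eta\varrho}\pi,
\]
because the bracket is at least $\sin^2\vartheta+\cos^2\vartheta$. This holds in all four quadrants. Hence $|Q|\le C\e^{-cs^2}$ on the circle $|z|=\sqrt\varrho\,s$, and so also inside it. As $\gamma<\rho$, the claim follows for $|x|\le\sqrt\varrho\,s$. For larger $|x|$ it follows from (\ref{growth}) and $\alpha<\rho$.

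(b) Now $\gamma=\alpha$, and (\ref{growth}) gives $|Q(x+\ii t)|\le C(1+|z|)^2\e^{\rho t^2/2}$. For $0<\vartheta<\pi/4$, consider in the first quadrant
\[
Q(z)(1+z)^{-3}\exp\big(\ii\rho z^2\tan\vartheta/4\big).
\]
The last factor has modulus $\exp(-\rho xt\tan\vartheta/2)$. So this function is bounded on the rays $\arg z=0,\vartheta,\pi/2$ by a constant independent of $\vartheta$. It is $O(\e^{K|z|^2})$, and both sectors between these rays have opening less than $\pi/2$. By the Phragm\'en--Lindel\"of theorem, the same constant bounds it in the whole quadrant. Letting $\vartheta\to0$ gives $|Q|\le C(1+|z|)^3$ there. The other quadrants are symmetric, so $Q$ is a polynomial. Finally, (\ref{imag}) gives $Q(\ii t)=o(t)$, so $Q$ is constant.
\end{proof}

\emph{Vanishing information.} Rescale and rotate so that $\sigma_d=1$ and $\bv_0=\sqrt{\rho_0}\,\bu_1$, where $\bu_1,\dots,\bu_p$ is the standard basis. Let $P(\bg,y)$ be the density of one observation. We show that $\mathcal F=\{0\}$. For $f\in\mathcal F$ and $\bz\in\mathbb C^p$, put
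\[
\tilde F_\pm(\bz)=\int f(\bg,\pm1)\phi_p(\bg-\bz)\dd\bg.
\]
For every real $\bh$, the Cauchy--Schwarz inequality gives
\begin{align}\label{CS}
|\tilde F_\pm(\bz)|\le\Big(\int f(\bg,\pm1)^2\phi_p(\bg-\bh)\dd\bg\Big)^{1/2}\e^{\|\bz-\bh\|^2/2}.
\end{align}
If this integral is finite for some $\bh$, the Hermite expansion of $f$ gives $\tilde F_\pm(\bz)=\sum_{\mathbf j}c_{\mathbf j}(\bz-\bh)^{\mathbf j}/\sqrt{\mathbf j!}$ with $\sum c_{\mathbf j}^2<\infty$. Then $\tilde F_\pm$ is entire, is $o(\e^{\|\bz-\bh\|^2/2})$ at infinity, and determines $f(\cdot,\pm1)$. We verify this finiteness below. The identity
\[
\Phi(\sqrt{\rho_0}z_1)\tilde F_+(\bz)+\Phi(-\sqrt{\rho_0}z_1)\tilde F_-(\bz)=0
\]
then holds on the support of $\mu$, and hence on $\mathbb C^p$. Fix a real vector $\bh_\perp$ orthogonal to $\bu_1$.

In part (a), Jensen's inequality gives $P(\bg,y)\ge c\,\phi_p(\bg-\bar\bh)$, where $\bar\bh$ is the mean of $\mu$. So the integral in (\ref{CS}) is finite at $\bar\bh$, and
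\[
F_\pm(z)=\e^{\bar h_1z}\tilde F_\pm(\bh_\perp+z\bu_1)=o(\e^{|z|^2/2}).
\]
Lemma \ref{lem} applies with $\alpha=1$ and $U\equiv0$. For $\rho_0>2$ it gives $k=0$. For $\rho_0=2$ it shows that $k$ is a multiple of $\e^{z^2/2}$, and the last display forces $k=0$ again.

In part (b), restrict the mixture to the unit ball around $\bh$ and apply Jensen's inequality. This gives
\[
P(\bg,y)\ge c\exp\big(-C\|\bh\|-(\rho_0h_1^2+\theta\|\bh\|^2)/2\big)\phi_p(\bg-\bh).
\]
For $F_\pm(z)=\tilde F_\pm(\bh_\perp+z\bu_1)$ and any real $u$, (\ref{CS}) now yields
\[
|F_\pm(z)|\le C\exp\big(C|u|+(\rho_0+\theta)u^2/4+|z-u|^2/2\big).
\]
Taking $u=2x/(\rho_0+\theta+2)$ proves (\ref{growth}) for every $\alpha>\alpha_0=(\rho_0+\theta)/(\rho_0+\theta+2)$. The condition $\rho_0^2-2>\theta(2-\rho_0)$ is equivalent to $\rho_0>1+\alpha_0$, so Lemma \ref{lem}(a) gives $k=0$.

In both parts, $k=U=0$ implies $F_\pm=0$. Since $\bh_\perp$ was arbitrary, $f=0$.

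\emph{Positive information.} We use $\mathbf f=\nabla\ell_1(\bv_0)$. If $\rho_0<1$, take $a=0$, so that $\beta_0=0$. Otherwise take $a$ slightly above $1-1/\rho_0$. With $\varepsilon$ small, $\beta_0$ is then as close as we wish to $(\rho_0-1)/\rho_0^2$. In either part $\rho_0<2$, so we can arrange $2\beta_0\rho_0<1$. The bound (\ref{localenv}) then holds with $q=2$, conditionally on $\bh$, with $\cV$ replaced by a ball of radius slightly above $\|\bv_0\|$.

This gives $\E\|\mathbf f\|^2<\infty$ in part (a), and in part (b) if $\rho_0<1$. In the remaining case, $t=\bh\T\bv_0\sim\mathcal N(0,\rho_0/\theta)$, and it suffices that
\[
\frac{2\beta_0}{1-2\beta_0\rho_0}<1+\frac\theta{\rho_0}.
\]
At $\beta_0=(\rho_0-1)/\rho_0^2$ this is exactly $\rho_0^2-2<\theta(2-\rho_0)$.

Differentiating (\ref{unb}) gives $\E[\mathbf f\mid\bh,y]=-y\,\omega(\bh)\e^{at^2/2}\Phi(-yt)\bh$. Hence $\E[\mathbf f\mid\bh]=\mathbf 0$, and the entries of $\mathbf f$ lie in $\mathcal F$. The score for $\bv$ is $\mathbf s=\E[y\phi(t)\bh/\Phi(yt)\mid\bg,y]$, so
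\[
\E[\mathbf f\mathbf s\T]=-\E\big[\omega(\bh)\e^{at^2/2}\phi(t)\bh\bh\T\big].
\]
This matrix is nonsingular, and it does not change when $\mathbf s$ is projected onto $\mathcal F$. The projection therefore has a nonsingular covariance. The Jacobian of $\bw\mapsto\bv$ is invertible, so $\mathbf J\succ\mathbf 0$. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{Upper Bounds}

Theorem \ref{thm:con} gives the bounds $N^{-1/2}$ and $N^{-1/\rho^2+o(1)}$. For the other two bounds, take $a=0$ and put $M(\bv)=N^{-1}\sum_i\omega(\bh_i)\E\, L(y_i\bh_i\T\bv)$. This function satisfies (\ref{curv}) for every $\rho$ and every $\varepsilon\ge0$. So if $\tilde\bv$ minimizes a smooth function $\hat M$ over $\cV$, then
\begin{align}\label{basic}
\|\tilde\bv-\bv_0\|\le C\sup_{\cV}\|\nabla(\hat M-M)\|.
\end{align}

For $\cB$, take $\varepsilon=0$. As $L''=\phi$, the Taylor coefficients of $L$ at zero satisfy $|c_j|\le1/\sqrt{j!}$. Let $\bz\sim\mathcal N(\mathbf 0,\sigma_d^2\bI)$ be an independent auxiliary vector, and define the tensors $\mathbf T_{ij}=\E_{\bz}(\bg_i+\ii\bz)^{\otimes j}$. They are real. Circular symmetry of $\bg_i-\bh_i+\ii\bz$ gives $\E\,\mathbf T_{ij}=\bh_i^{\otimes j}$. Moreover,
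\[
\E\|\mathbf T_{ij}\|^2\le\E(\|\bg_i\|^2+\|\bz\|^2)^j\le C^jj!.
\]
Set $\hat M(\bv)=N^{-1}\sum_i\sum_{j\le n}c_jy_i^j\langle\mathbf T_{ij},\bv^{\otimes j}\rangle$. Then
\[
\E\sup_{\cV}\|\nabla(\hat M-M)\|\le\sum_{j=1}^nj|c_j|R^{j-1}\sqrt{\frac{C^jj!}N}+A\sum_{j>n}j|c_j|(AR)^{j-1}
\le C^n\Big(\frac1{\sqrt N}+\frac1{\sqrt{n!}}\Big).
\]
The least $n$ with $n!\ge N$ is $(1+o(1))\log N/\log\log N$. Now (\ref{basic}) and Markov's inequality give the upper bound in (a).

For $\cH$ and $\rho>1$, start from
\[
L(t)=L(0)-\frac t2+\frac1\pi\int_0^\infty\e^{-\xi^2/2}\,\frac{1-\cos\xi t}{\xi^2}\dd\xi.
\]
Cut the integral at $\Omega\ge1$ and replace $\cos\xi t$ by $\e^{\tau\xi^2/2}\cos\xi t$. Use the resulting function in place of $L_\tau$ in (\ref{loss}), with $\varepsilon>0$, and let $\hat M$ be the average loss. The bias comes only from the cut, and $\omega(\bh)\|\bh\|$ is bounded, so $\|\nabla(\E\hat M-M)\|\le C\e^{-\Omega^2/2}$. Each summand has derivatives up to order $p+1$ bounded by $C\Omega^C\e^{(\kappa\rho-1)\Omega^2/2}$. Independence and the Sobolev embedding $H^{p+1}(\cV)\subset C^1(\cV)$ give
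\[
\E\sup_{\cV}\|\nabla(\hat M-\E\hat M)\|\le C\Omega^C\e^{(\kappa\rho-1)\Omega^2/2}N^{-1/2}.
\]
With $\Omega^2=\log N/(\kappa\rho)$, the error is at most $N^{-1/(2\kappa\rho)+o(1)}$. Since $\kappa$ can be arbitrarily close to $1$, the upper bound in (b) follows.

\subsection{Lower Bounds}

For a fixed $\bH\in\cB$, two parameters at distance $\delta$ give Kullback--Leibler divergence at most $CN\delta^2$. This proves the lower bound $cN^{-1/2}$ for every $\rho$. From now on $\rho$ is at or above the relevant threshold. Rescale so that $\sigma_d=1$ and $R=\sqrt\rho$.

Let $\mu_*$ be uniform on $\{\pm A\bu_1,\dots,\pm A\bu_p\}$. We treat the two classes together, with the following choices:
\begin{align*}
\cB:&\quad \mu_0=\mu_*,&& I=[-A,A],&&\alpha=1;\\
\cH:&\quad \mu_0=(1-\pi_0)\mu_*+\pi_0\mu_{**},&& I=\mathbb R,&&\alpha=\rho/(\rho+2).
\end{align*}
Here $\mu_{**}$ gives $j\bu_1$, $j\in\mathbb Z$, probability proportional to $1/(1+j^2)$, and $\pi_0>0$ satisfies $(1-\pi_0)A^2/p>\lambda$. The number $\rho-1-\alpha$ equals $\rho-2$ in the first case and $(\rho^2-2)/(\rho+2)$ in the second.

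For a finite signed measure $\nu$, define
\[
P_{b,\nu}(\bg,y)=\int\phi_p(\bg-\bh)\Phi(ybh_1)\,\nu({\rm d}\bh).
\]
Put $P_0=P_{R,\mu_0}$, $\dot P=\partial_bP_{b,\mu_0}|_{b=R}$ and $\|P\|_*^2=\sum_y\int P^2/P_0\dd\bg$. The atoms $\pm A\bu_1$ ensure that $P_0\ge c\,\phi_p$. For $\Gamma\ge1$, let
\[
d_\Gamma=\inf\big\{\|\dot P-P_{R,\nu}\|_*:\ \nu\text{ finitely supported on }I\bu_1,\ |\nu|(\mathbb R^p)\le\Gamma\big\}.
\]
This measures how well a change in the columns can imitate a change in the parameter.

\emph{Step 1: duality.} For $f\in L^2(P_0)$, put $F_\pm(z)=\int f(\bg,\pm1)\phi_p(\bg-z\bu_1)\dd\bg$, and define $k$ and $U$ as in Lemma \ref{lem}. The integral of $f$ against $P_{R,\nu}$ is $\int U(h_1)\,\nu({\rm d}\bh)$. Its integral against $\dot P$ is
\[
S(f)=\int h_1\phi(Rh_1)k(h_1)\,\mu_0({\rm d}\bh),
\]
because the atoms off the first axis have $h_1=0$. The formula for the distance to a convex set in a Hilbert space gives
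\begin{align}\label{dual}
d_\Gamma=\sup_{\|f\|_{L^2(P_0)}\le1}\Big(S(f)-\Gamma\sup_I|U|\Big).
\end{align}
Every $f$ in this unit ball satisfies (\ref{growth}) with one constant $C_0$. For $\cB$, this is (\ref{CS}) with $\bh=\mathbf 0$. For $\cH$, (\ref{CS}) with $\bh=j\bu_1$ gives
\[
|F_\pm(z)|\le\frac{C(1+|j|)}{\Phi(-R|j|)^{1/2}}\,\e^{|z-j|^2/2}\le C(1+|j|)^2\e^{\rho j^2/4+|z-j|^2/2}.
\]
When $j$ is the integer nearest to $2x/(\rho+2)$, the exponent is at most $(\alpha x^2+t^2)/2+C$. In particular $|S(f)|\le C$, so only those $f$ with $\sup_I|U|\le C/\Gamma$ matter in (\ref{dual}).

\emph{Step 2: above the threshold.} For such an $f$, $|U(z)|\le C\e^{K|z|^2}$ with a constant $K$. Let $0<l\le s$ and $[-l,l]\subset I$. Let $U_n$ be the Taylor polynomial of $U$ of degree $n-1$. Cauchy's estimates on $|z|=6s$ give
\[
|U(z)-U_n(z)|\le C\e^{36Ks^2}\big(|z|/(6s)\big)^n\qquad(|z|\le s).
\]
Bernstein's inequality bounds a polynomial of degree at most $n$, at a point $\zeta$, by $(|\zeta|+\sqrt{|\zeta|^2+1})^n$ times its maximum on $[-1,1]$. Hence $|U_n(z)|\le(3s/l)^n\sup_{[-l,l]}|U_n|$ for $|z|\le s$. Combining the two bounds,
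\[
\sup_{|z|\le s}|U|\le C(3s/l)^n/\Gamma+C\e^{36Ks^2}2^{-n}.
\]
Take $n=\lceil60Ks^2\rceil$. For large $\Gamma$ and a small constant $c$, the right side is bounded if $l=A$ and $s^2=c\log\Gamma/\log\log\Gamma$. When $I=\mathbb R$, it is also bounded if $l=s$ and $s^2=c\log\Gamma$. Lemma \ref{lem}(a) gives $|S(f)|\le C\e^{-cs^2}$, so
\begin{align}\label{dbound}
d_\Gamma\le
\begin{cases}
C\exp(-c\log\Gamma/\log\log\Gamma),&\text{for }\cB\text{ and }\rho>2;\\
C\Gamma^{-c},&\text{for }\cH\text{ and }\rho>\sqrt2.
\end{cases}
\end{align}

\emph{Step 3: at the threshold.} We claim that $d_\Gamma\to0$ as $\Gamma\to\infty$. Otherwise (\ref{dual}) gives a sequence in the unit ball along which $S\ge c$ and $\sup_I|U|\to0$. Both $S$ and each value $U(u)$ are bounded linear functionals of $f$. So a weak limit point $f$ has $S(f)\ge c$ and $U=0$ on $I$, hence $U\equiv0$. By the Riemann--Lebesgue lemma,
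\[
\e^{-t^2/2}F_-(\ii t)=\int f(\bg,-1)\phi_p(\bg)\e^{\ii tg_1}\dd\bg\to0.
\]
Lemma \ref{lem}(b) shows that $k$ is even. Since $\mu_0$ is symmetric, $S(f)=0$, a contradiction.

\emph{Step 4: two indistinguishable hypotheses.} For nonnegative integrable functions, write $\Hel(P,P')=\|\sqrt P-\sqrt{P'}\|_{L^2}$. Let $0<\delta\le\min(1,R/10)$ and $b=R-\delta$. Choose $\nu$ in the definition of $d_\Gamma$ with $\|\dot P-P_{R,\nu}\|_*\le d_\Gamma+\delta$, and let $\nu_\pm$ be its positive and negative parts. Put
\[
P=P_0+\delta P_{R,\nu_-},\qquad P'=P_{b,\mu_0}+\delta P_{b,\nu_+},\qquad P''=P_{b,\mu_0}+\delta P_{R,\nu_+}.
\]
The function $(1+u^6)\phi(0.9Ru)^2/\Phi(-R|u|)$ is bounded. By Taylor's formula, uniformly in $u$ and $y$,
\[
\frac{(\Phi(ybu)-\Phi(yRu))^2}{\Phi(yRu)}\le C\delta^2,\qquad
\frac{(\Phi(ybu)-\Phi(yRu)+\delta yu\phi(Ru))^2}{\Phi(yRu)}\le C\delta^4.
\]
The second bound and the Cauchy--Schwarz inequality give $\|P_{b,\mu_0}-P_0+\delta\dot P\|_*\le C\delta^2$. As $P\ge P_0$,
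\[
\Hel(P,P'')\le\|P''-P\|_*\le\delta d_\Gamma+C\delta^2.
\]
The first bound and the subadditivity of $\Hel^2$ under mixing give $\Hel(P',P'')^2\le C\delta^3\Gamma$. Therefore
\begin{align}\label{hel}
\Hel(P,P')\le C\delta\big(d_\Gamma+\sqrt{\delta\Gamma}\big).
\end{align}
Both $P$ and $P'$ have mass at least one. Normalizing them projects their square roots onto the unit ball of $L^2$, so (\ref{hel}) remains true for the normalized densities.

Now take
\[
\Gamma=N^{1/4},\qquad \delta=N^{-1/2}\min\big(d_\Gamma^{-1/2},N^{1/16}\big),
\]
with $0^{-1/2}=\infty$. Then $\delta\Gamma\to0$, and $\sqrt N$ times the right side of (\ref{hel}) is at most $C(d_\Gamma^{1/2}+N^{-1/32})\to0$. So the $N$-fold products of the two normalized densities have total variation distance $o(1)$.

These products are the laws of the data under two hypotheses. In the first, $\bv_0=R\bu_1$ and the columns are i.i.d.\ from the normalization of $\mu_0+\delta\nu_-$. In the second, $\bv_0=b\bu_1$ and they are i.i.d.\ from the normalization of $\mu_0+\delta\nu_+$. Since $\delta\Gamma\to0$, Chebyshev's inequality shows that $\bH$ belongs to the class under study with probability $1-o(1)$ under both.

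The two values of $\bw_0$ are at least $c\delta$ apart. An estimator with error at most $c\delta/3$, with probability at least $3/4$ throughout the class, would give a test whose two error probabilities sum to at most $1/2+o(1)$. This is impossible. Hence, for large $N$,
\[
\Delta\ge cN^{-1/2}\min\big(d_\Gamma^{-1/2},N^{1/16}\big).
\]
Step 3 and (\ref{dbound}) now give all the remaining lower bounds. \qed

\section{Proof of Proposition \ref{prop:ml}}\label{app:ml}

Let $l_i(\bv)=-\log\Phi(y_i\bh_i\T\bv)$, and put
\[
T(\bv)=\frac1N\sum_i\min\big(l_i(\bv),\log N\big),\qquad T_0=\frac1N\sum_i\E\, l_i(\bv_0).
\]
The $i$th term of $T$ is $-\log\max(\Phi(y_i\bh_i\T\bv),1/N)$, and these maxima sum to at most $1+2/N$ over the two values of $y_i$. By Jensen's inequality, the mean of this term is at least $\E\, l_i(\bv_0)-2/N$. For large $N$, the terms with $\|\bh_i\|\le A$ are not truncated, and their mean excess is a Kullback--Leibler divergence of at least $c(\bh_i\T(\bv-\bv_0))^2$. Hence
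\[
\E\, T(\bv)\ge T_0+c\|\bv-\bv_0\|^2-2/N.
\]
Each event $\{l_i(\bv)>s\}$ says that $y_i\bh_i$ lies in a certain half-space. For independent samples, the expected uniform deviation of empirical frequencies over half-spaces is at most $C\sqrt{p/N}$, by symmetrization and the standard entropy bound for Vapnik--Chervonenkis classes. Integrating over $0<s<\log N$ gives $\E\sup_{\cV}|T-\E T|\le C\log N/\sqrt N$. Finally, $\E\, l_i(\bv_0)^2\le C$ for every $\bh_i$, so the ML estimate satisfies
\[
T(\hat\bv_{\rm ML})\le\frac1N\sum_il_i(\bv_0)=T_0+O_{\rm p}(N^{-1/2}).
\]
Therefore $\|\hat\bv_{\rm ML}-\bv_0\|^2=O_{\rm p}(\log N/\sqrt N)$ uniformly. \qed

\end{document}
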